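# A Sharp Time Threshold for Node Classification in Peer-to-Peer Block Model Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how long peer-to-peer devices must communicate before they can classify themselves, when labels are scarce and nobody controls which links are active. The network is a sparse stochastic block model with two balanced classes, above the Kesten–Stigum threshold. It has about $n$ devices and $n^{1-a}$ labels, where $0<a<1$. Links activate independently, at rates drawn from any fixed distribution. These rates matter only through two explicit exponents: $\gamma$, for the growth of the set of devices one hears from, and $\theta$, for the growth of the evidence they carry. We prove a threshold at time $c_*\log n$, where

$$c_*=\min\Big\{\frac a\theta,\ \ \frac1\gamma,\ \ \frac{1-a}\theta+\frac{2a-1}\gamma\Big\}.$$

Earlier, no protocol is asymptotically better than guessing. Later, a protocol with unrestricted messages attains the optimal centralized accuracy. The third term describes a regime in which devices exploit network cycles, and succeed before either label propagation on a tree or network-wide flooding would. When the first term is strictly the smallest, messages of a constant expected number of values come arbitrarily close to the optimum.

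## I. Introduction

In decentralized social applications, links play two roles. They are evidence, because linked users tend to belong to the same class. They are also the only channels through which evidence can travel, and they open only when users happen to interact.

Krasanakis, Papadopoulos and Kompatsiaris [1] formulated node classification in this setting. Their algorithm, p2pGNN, approximates the diffusion stage of a graph neural network (GNN) from the last values that each device received. They analyze its convergence in terms of the slowest link, and set aside schemes that merge network fragments because of their bandwidth.

Diffusion, however, is only a means to classify. We ask the underlying question: *given the distribution of communication rates, how soon can any protocol match centralized accuracy?* An answer also shows when merging fragments saves time.

Two answers suggest themselves. A device can wait until enough evidence has propagated from the labels, as it would on a tree. It can also wait until it has heard from most of the network, and then run a centralized algorithm. We show that the better of these two times is not always optimal. If there are polynomially fewer than $\sqrt n$ labels and homophily is strong ($2\theta>\gamma$), a device does better by first clustering the small part of the network that it sees, using the cycles in that part. It then needs labels only to name the clusters.

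We make two contributions, both for the two-class sparse block model with independent link activations and known parameters.

First, we find the optimal classification time, including its leading constant, for every fixed rate distribution and every label exponent $a\in(0,1)$ (Theorem 1). The lower bound allows unlimited messages, memory and computation. When links are always active, the result gives the smallest receptive field with which any GNN can succeed.

Second, we show that where label propagation is strictly the fastest mechanism, a lightweight protocol attains this time (Theorem 2). Like p2pGNN, it diffuses by keeping one value per neighbor.

## II. Background

### A. Node Classification in Block Models

Neighborhoods in a block model of mean degree $d$ and homophily $\lambda$ resemble the *broadcast tree*. Its root has a uniform class in $\{-1,1\}$, every vertex has Poisson$(d)$ children, and each child agrees with its parent with probability $(1+\lambda)/2$. Distant generations are informative about the root exactly when $d\lambda^2>1$ [2], [3]. The same condition permits centralized clustering [4]–[6].

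Mossel, Neeman and Sly [7] related optimal accuracy to the tree. They proved the following fact for large $d\lambda^2$, and Yu and Polyanskiy [8] proved it in general.

**Fact 1** [8]. *Let $d\lambda^2>1$. The optimal probability of guessing the root's class from the first $R$ generations of the tree and the classes in generation $R$ tends to a limit $\mathrm{acc}_*>1/2$ as $R\to\infty$. The limit is unchanged if these classes are flipped independently with any fixed probability below $1/2$.*

The closest statistical works are by Kanade, Mossel and Schramm [9] and by Cai, Liang and Rakhlin [10]. They study local algorithms on partially labeled block models, within neighborhoods that are trees. With scarce labels, the relevant neighborhoods can contain polynomially many cycles, and we show that the tree calculation can then give the wrong threshold. To our knowledge, the threshold was not known even for synchronous communication.

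Our lower bound uses the information-percolation inequality of Abbe and Boix-Adserà [11]; see also Polyanskiy and Wu [12].

**Fact 2** [11]. *Put independent uniform signs $x_v$ on the vertices of a finite graph. On each edge $e=uv$, observe $x_ux_v\zeta_e$, where the $\zeta_e$ are further independent signs. Then, for any vertices $o,g$,*

$$\mathbb E\big[\mathbb E[x_ox_g\mid\text{observations}]^2\big]\le \mathbb P[o\leftrightarrow g],$$

*where the right side is the probability of an open path when edges are independently open with probabilities $(\mathbb E\zeta_e)^2$.*

Our upper bound borrows self-avoiding path statistics from [4], [5], the comparison of neighborhoods through reserved edges from Abbe and Sandon [13], and a final local refinement from [7].

### B. Decentralized Learning

Becchetti et al. [14] and Mallmann-Trenn, Musco and Musco [15] detect communities from random link activations, with logarithmic or polylogarithmic work per node. They analyze particular protocols, rather than the best time over all protocols. Burova, Lugosi and Perarnau [16] study time-respecting paths in block models with time-stamped edges. Loukas [17] uses the correspondence between GNN layers and communication rounds to derive worst-case limits on GNNs.

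## III. A Time Threshold for Peer-to-Peer Classification

### A. Problem Formulation

The network consists of a tagged device $o$ and a Poisson$(n)$ number of other devices. Devices have independent uniform identifiers in $[0,1]$ and independent uniform classes $\sigma_u\in\{-1,1\}$. Given the classes, pairs are linked independently with probability

$$\frac dn(1+\lambda\sigma_u\sigma_v).$$

We fix $0<\lambda<1$ and $d$ with $d\lambda^2>1$.

Each device holds a calibrated base score $Y_u\in[-1,1]$. The magnitudes $|Y_u|$ are i.i.d. and independent of the network and its classes. The sign of $Y_u$ equals $\sigma_u$ with probability $(1+|Y_u|)/2$, independently across devices. We assume

$$\alpha:=\mathbb EY_u^2=n^{-a+o(1)},\qquad 0<a<1.$$

Thus $\mathbb E[Y_u\mid\sigma_u]=\alpha\sigma_u$. If $|Y_u|\in\{0,1\}$, each device is simply labeled with probability $\alpha$. Other choices model weak base classifiers.

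The accuracy of a method is the probability that it outputs $\sigma_o$ at device $o$. A centralized method sees all links and scores.

### B. Communication Protocol

Each link independently draws a rate $p$ from a fixed distribution on $(0,1]$. It is then active at each step $s=1,2,\dots$ independently with probability $p$. We call its rate and activity sequence its *mark*.

At time $0$, a device knows the model parameters, its identifier and score, and the identifiers and link rates of its neighbors. At step $s$, the ends of each active link exchange messages computed from what they knew at time $s-1$. Let $\mathrm{acc}_n(t)$ be the best accuracy at time $t$ over all protocols, which may be randomized. Non-integer times are rounded down.

We trace information backwards by giving *dates* to the devices on a walk. If the current device has date $s$, and $s'\le s$ is the last step up to $s$ at which the next link was active, then the next device has date $s'-1$. Suppose that every message contains the sender's entire history. Then a device knows at time $s$ all dated walks that start from it with date at most $s$, together with the scores and neighbor lists of the devices on them.

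Extend the activity sequences to nonpositive steps for a moment. The drops in date along distinct links of a walk are then independent copies of a variable $\tau$ with $\mathbb P[\tau=j]=\mathbb E[p(1-p)^{j-1}]$. Its Laplace transform is

$$\varphi(z)=\mathbb Ee^{-z\tau}=\mathbb E\,\frac{p}{e^z-1+p}.$$

Define $\gamma>\rho>\theta>0$ by

$$d\,\varphi(\gamma)=d\lambda\,\varphi(\rho)=d\lambda^2\varphi(\theta)=1.\tag{1}$$

By Cauchy–Schwarz, $\varphi((\gamma+\theta)/2)\le1/(d\lambda)$. Therefore

$$2\rho\le\gamma+\theta.\tag{2}$$

Let $m_x(h)=\sum_{\ell\ge0}(dx)^\ell\,\mathbb P[\tau_1+\dots+\tau_\ell=h]$. There is a constant $c>0$ such that, for all integers $h\ge0$,

$$c\,e^{zh}\le m_x(h)\le e^{zh}\qquad\text{for }(x,z)\in\{(1,\gamma),(\lambda,\rho),(\lambda^2,\theta)\}.\tag{3}$$

Indeed, $e^{-zh}m_x(h)$ is the probability of a renewal at $h$ for the step distribution $dx\,e^{-zj}\mathbb P[\tau=j]$. This distribution has finite mean and an atom at $1$, so the renewal theorem applies.

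**Theorem 1.** *In the above model, let*

$$c_*=\min\Big\{\frac a\theta,\ \ \frac1\gamma,\ \ \frac{1-a}\theta+\frac{2a-1}\gamma\Big\}.$$

*For every fixed $\varepsilon\in(0,c_*)$, as $n\to\infty$:*

*(i) $\mathrm{acc}_n((c_*-\varepsilon)\log n)\le\frac12+n^{-\theta\varepsilon/2+o(1)}$.*

*(ii) $\mathrm{acc}_n((c_*+\varepsilon)\log n)$ and the optimal centralized accuracy both tend to $\mathrm{acc}_*$.*

The third term is strictly the smallest exactly when $a>1/2$ and $2\theta>\gamma$.

We prove (i) in Subsection C and (ii) in Subsections D–F. Throughout, $C$ denotes constants independent of $n$, and "w.h.p." means with probability $1-o(1)$.

### C. Limits of All Protocols

Fix a time $t$, and declare all links active at an auxiliary step $0$. Give $o$ date $t$. Give every other device the largest date it receives on a walk from $o$, where walks stop at date $-1$. Let $H$ be the subgraph induced by the dated devices, with all their identifiers, scores and link marks. The output of $o$ is a function of $H$ and independent randomness.

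Fact 2 does not apply directly to $H$, because the observed links themselves determine which pairs are observed. We remove this dependence by pruning a branching process, as in continuum percolation [18].

Let $\mathcal T$ be a broadcast tree with identifiers, scores and independent link marks. Its root has date $t$, and we remove all descendants of vertices of date $-1$. Between each non-adjacent pair $u,v$ of $\mathcal T$, independently add a marked *extra link* with probability $\frac dn(1+\lambda\sigma_u\sigma_v)$.

**Lemma 1.** *There is a coupling in which the root of $\mathcal T$ has class $\sigma_o$, and $H$ is computed from $\mathcal T$ and its extra links without reading any classes.*

*Proof.* We explore $H$ through queries. For $s=t,t-1,\dots,0$, go in a fixed order through the found devices $u$ of date at least $s$. Query $(u,s)$ finds all new devices whose link to $u$ is active at step $s$, and gives them date $s-1$. It reveals their data and their marked links to all found devices, including each other.

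Condition on the exploration so far and on the classes of found devices. Describe each unfound device by its class and its marked links to found devices. By Poisson marking and restriction, the unfound devices form a Poisson process. Its intensity is the original one, restricted to descriptions that would have answered no earlier query.

The answers to $(u,s)$ can therefore be generated in two steps:

1. Generate the Poisson process of candidates that have a link to $u$ whose last active step, up to the date of $u$, is $s$. Give them independent links to the other found devices and to each other.
2. Discard the candidates that, through these other links, would have answered an earlier query.

Candidates of class $\sigma$ have intensity $\frac d2(1+\lambda\sigma_u\sigma)$ times the law of the admissible marks. They are thus distributed as the children of $u$ of date $s-1$ in $\mathcal T$, and their other links are distributed as extra links. Discarding reads only links and marks. ∎

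*Proof of Theorem 1(i).* **Reduction to percolation.** Condition on the shape and link marks of $\mathcal T$.

The extra links can be simulated from a stronger observation. Reveal $\sigma_u\sigma_v$ for each non-adjacent pair independently with probability $\beta=2d\lambda/n$. Link a revealed pair if its product is $1$. Link an unrevealed pair with probability $d(1-\lambda)/(n(1-\beta))$.

Condition also on the set of revealed pairs and on all $|Y_v|$, and add a vertex $g$. Consider the experiment of Fact 2 with

- $\mathbb E\zeta_e=\lambda$ on tree edges,
- $\zeta_e=1$ on revealed pairs,
- $\mathbb E\zeta_{vg}=|Y_v|$ on the edges to $g$.

Set $\sigma_v=x_ox_g\prod_e\zeta_e$, where the product runs along the tree path from $o$ to $v$. These signs have the broadcast law. If $\kappa_v$ is the product of the observations on that path, then $\sigma_v=\kappa_vx_vx_g$. Hence the observations determine the revealed products $\sigma_u\sigma_v$ and the score signs $\sigma_v\zeta_{vg}$.

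Lemma 1, Fact 2 and Cauchy–Schwarz now give

$$(2\,\mathrm{acc}_n(t)-1)^2\le\mathbb P[o\leftrightarrow g].\tag{4}$$

Given only the shape and marks of $\mathcal T$, the three kinds of edges are independently open with probabilities $\lambda^2$, $\beta$ and $\alpha$.

**Removing a core.** In the cycle regime, a union bound over all paths from $o$ is too weak. We count only the part of a path after it last leaves a core around $o$.

Fix an integer $h\in[0,t]$. Let $I$ be the subtree of vertices with date at least $h$. For a vertex $w$, let $L_w=\sum_v\lambda^{2\,\mathrm{dist}(w,v)}$, summed over $w$ and its descendants. Put

$$S_1=\sum_{v\in\mathcal T}\lambda^{2\,\mathrm{dist}(v,I)},\qquad S_2=\sum_{w\notin I}L_w^2 .$$

Consider a self-avoiding open path from $o$ to $g$, starting at its last visit to $I$. It first descends the tree. Then, some number $k\ge0$ of times, it crosses a revealed pair and follows a tree path outside $I$. Finally it steps to $g$. The tree paths may have length zero.

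Grouping each tree path outside $I$ by its top vertex bounds the conditional probability of such a path by $\alpha S_1\sum_{k\ge0}(\beta S_2)^k$. Separating the event $\beta S_2>1/2$, we obtain

$$\mathbb P[o\leftrightarrow g]\le2\beta\,\mathbb ES_2+2\alpha\,\mathbb ES_1.\tag{5}$$

**Expectations.** By (3), the expected number of vertices of date $s$ is at most $Ce^{\gamma(t-s)}$, and a vertex $w$ of date $s$ has $\mathbb EL_w\le Ce^{\theta s}$. Vertices of date $-1$ only change the constants, since each vertex has at most $d$ children in expectation. Splitting pairs of descendants at their last common ancestor gives

$$\mathbb EL_w^2\le C\sum_{s'\le s}e^{\theta(s-s')}e^{2\theta s'}\le Ce^{2\theta s}.$$

Children of $I$ that lie outside $I$ have dates below $h$. It follows that

$$\mathbb ES_1\le Ce^{\gamma(t-h)+\theta h},\qquad \mathbb ES_2\le C(t+1)\max\{e^{\gamma t},\,e^{\gamma(t-h)+2\theta h}\}.$$

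Now let $t\le(c_*-\varepsilon)\log n$ and choose $h=\min\{t,\lfloor(1-a)\log n/\theta\rfloor\}$. Then

$$\gamma(t-h)+\theta h\le(a-\theta\varepsilon)\log n+\gamma.$$

This follows from the first term of $c_*$ if $h=t$, and from the third otherwise. Also, $\theta h\le(1-a)\log n$, and the second term gives $\gamma t\le(1-\theta\varepsilon)\log n$. Both terms of (5) are therefore at most $n^{-\theta\varepsilon+o(1)}$, and (4) finishes the proof. ∎

### D. Statistics of Time-Respecting Paths

Device $o$ will collect the histories of several devices a few hops away. We first study these in a *planted network*, which consists of Poisson$(n)$ ordinary devices and a fixed number $K\ge1$ of *sources*. Sources have prescribed classes and no links to each other. Everything else follows the model. The constants $C$ below do not depend on $K$, though the $o(1)$ terms may.

An *$(r,h)$-route* is a self-avoiding path that starts at a source with date $r+h$, meets no other source, contains a device of date exactly $h$, and ends with date exactly $0$. The device of date $h$ is its *hub*. The part up to the hub is its *stem*, and the remainder is its *leg*. We count a stem even if no leg extends it.

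For a stem $P$ with hub $j(P)$, define

$$w_P=\sum_{\text{legs }Q\text{ extending }P}\lambda^{|Q|}\,\mathbf e_{\mathrm{end}(Q)},\qquad Z_P=\langle\sigma,w_P\rangle.$$

Here $|Q|$ counts links, and $\mathbf e_u$ is the unit vector of device $u$. For a source $v$, define

$$U_v=\frac{1}{m_1(r)\,m_{\lambda^2}(h)}\sum_{P\text{ from }v}\sigma_{j(P)}Z_P .$$

When $r=0$, each source $v$ has a single stem, and we write $w_v$ and $Z_v$.

**Lemma 2.** *Let $r=O(\log n)$ and $\gamma h\le(1-\Omega(1))\log n$. For large $n$:*

*(a) $\mathbb EU_v=1$ and $\mathbb EU_v^2\le C$. For $v\ne v'$, $\mathrm{Cov}(U_v,U_{v'})=o(1)$.*

*(b) Each source has $m_1(r)$ stems in expectation. Summing over them,*

$$\mathbb E\sum_P\|w_P\|^2\le Ce^{\gamma r+\theta h},\qquad \mathbb E\sum_PZ_P^2\le Ce^{\gamma r+2\theta h}.$$

*(c) Summing over the stems of all sources,*

$$\mathbb E\sum_{P\ne P'}\langle w_P,w_{P'}\rangle\le n^{-1+o(1)}e^{2\gamma r+(\gamma+\theta)h},\qquad \mathbb E\sum_{P\ne P'}\mathbf 1_{j(P)=j(P')}\le n^{-1+o(1)}e^{2\gamma r}.$$

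*Proof.* We use the Mecke formula [19]: an expected sum over $\ell$ distinct ordinary devices equals $n^\ell$ times the expectation with $\ell$ independent devices added.

Call a pair of routes *tree-like* if its union is a forest with one source per component, and *colliding* otherwise. By the Mecke formula, single routes and tree-like pairs contribute exactly what they would in independent marked broadcast trees rooted at the sources.

**Colliding pairs.** Give each route weight $\lambda^{|\mathrm{leg}|}$. We claim that the expected total product weight of colliding pairs is at most

$$n^{-1+o(1)}e^{2\gamma r+2\rho h}.\tag{6}$$

The first route contributes $m_1(r)m_\lambda(h)\le e^{\gamma r+\rho h}$. Condition on its classes and marks, and traverse the second route. Call a link *fresh* if it has not been used before. Call a fresh link *closing* if it ends at a device already visited. A colliding pair has $k\ge1$ closing links.

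Suppose that the second route has $\ell_1$ fresh links in its stem and $\ell_2$ in its leg. It then has $\ell_1+\ell_2-k$ new devices. It has at most $k+1$ stretches along old links, and each is determined by its endpoints. Hence there are at most $(\log n)^{C(k+1)}$ patterns for placing these stretches, the closing links and the hub.

Bound the factor $1+\lambda\sigma_u\sigma_v$ of each closing link by $2$. Every other fresh link attaches a new device, so the product of their factors averages to $1$. Each pattern thus contributes at most $(2/n)^kd^{\ell_1}(d\lambda)^{\ell_2}$, times the probability of the date constraints.

The date drops on fresh links are i.i.d. copies of $\tau$. They must sum to at most $r$ in the stem and at most $h$ in the leg. By (3), summing over $\ell_1,\ell_2$ and patterns gives at most

$$C(2/n)^k(\log n)^{C(k+1)}e^{\gamma r+\rho h}.$$

Summing over $k\ge1$ proves (6).

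Distinct routes with a common end collide, so (6) and (2) give the first bound in (c). The same count for stems alone gives the second.

**Tree-like pairs.** Along a leg $Q$, the correlation between the classes of its hub and its end is $\lambda^{|Q|}$. This gives $\mathbb EU_v=1$. The expected number of stems is $m_1(r)$ by definition.

In a broadcast tree, split two routes at their last common device. If this device has date $h+s$ with $s>0$, the pairs contribute $m_1(r-s)\,m_1(s)^2\,m_{\lambda^2}(h)^2$ to the second moment of $\sum_P\sigma_{j(P)}Z_P$. If it has date $s\le h$, they contribute $m_1(r)\,m_{\lambda^2}(h-s)\,m_{\lambda^2}(s)^2$. By (3), the total is at most $Ce^{2\gamma r+2\theta h}$. Trees at different sources are independent.

By (2) and the assumption on $h$,

$$n^{-1+o(1)}e^{2\rho h}=o(e^{\theta h}).\tag{7}$$

Colliding pairs are therefore negligible, which proves (a).

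For $r=0$, the bound on $Z_v^2$ follows from (a). Moreover, $\mathbb E\|w_v\|^2$ equals $m_{\lambda^2}(h)$ plus a contribution from colliding pairs, which (7) controls. For general $r$, apply the Mecke formula to the stem. Legs avoid the stem, so their law given the stem is that of the case $r=0$. This proves (b). ∎

### E. Mining Network Cycles

The following heuristic explains the construction. The links between the leg ends of two hubs reveal whether the hubs agree, with signal-to-noise ratio about $e^{2\theta h}/n$. One can therefore hope to cluster $e^{\gamma r}$ hubs jointly once $e^{\gamma r+2\theta h}\gg n$. If $e^{\theta h}=\alpha n$, the labeled devices act like the leg ends of one more hub, whose class is known. The resulting time $r+h$ is the third term of $c_*$.

To make this rigorous, let an observer hold the histories of the sources. It independently assigns each link to one of $J$ *reserves*, each with probability $\delta/J$, and otherwise calls the link *main*. Routes use only main links, which form the same model with degree $(1-\delta)d$.

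Let $A_i$ be the adjacency matrix of reserve $i$, and write

$$\hat A_i=\frac1\lambda\Big(\frac{nJ}{\delta d}A_i-\mathbf 1\mathbf 1^{\top}\Big)=\sigma\sigma^\top+\Xi_i .$$

Let $\mathcal F_i$ contain the classes, the marked main links, the reserves before $i$, and the observer's other random choices. W.h.p., there are at most $2n$ devices and all degrees exposed in $\mathcal F_i$ are at most $\log n$. On this event, for all $\mathcal F_i$-measurable vectors $x,y$,

$$\mathbb E[(y^\top\Xi_ix)^2\mid\mathcal F_i]\le Cn\|x\|^2\|y\|^2.\tag{8}$$

To see this, note that the entries of $\Xi_i$ are conditionally independent up to symmetry and have variance $O(n)$. Their means are $O(1)$ on the diagonal, on pairs of sources and on exposed links. All other means are $O(1/n)$. The mean matrix therefore has operator norm $O(\log n)$, and (8) follows.

We measure the *quality* of a vector by $q(x)=\langle\sigma,x\rangle^2/\|x\|^2$. For a matrix $\Pi$ with $S=\sigma^\top\Pi\sigma\ne0$, define its gain, ceiling and floor by

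$$G=\frac{S^2}{n\|\Pi\|_F^2},\qquad q_+=\frac{S^2}{\|\Pi\sigma\|^2},\qquad q_-=\frac{n\|\Pi^\top\sigma\|^2}{S^2}.$$

**Lemma 3.** *Let $\Pi$ and $x$ be $\mathcal F_i$-measurable. Outside an event of probability $o(1)$, if $S\ne0$ and $q(x)\ge q_-\log n$, then*

$$q(\Pi\hat A_ix)\ge\frac{\min\{q_+,\,G\,q(x)\}}{16\log n}.$$

*Proof.* Write $x'=\Pi\hat A_ix=\langle\sigma,x\rangle\Pi\sigma+\Pi\Xi_ix$. Apply (8) with $y=\Pi^\top\sigma$. By Markov's inequality and the assumption on $q(x)$, w.h.p. $|\langle\sigma,x'\rangle|\ge|S\langle\sigma,x\rangle|/2$.

Next apply (8) to each row of $\Pi$. W.h.p.,

$$\|x'\|^2\le2\langle\sigma,x\rangle^2\|\Pi\sigma\|^2+2n\log n\,\|\Pi\|_F^2\|x\|^2 .$$

Combining the two bounds gives the claim. ∎

**Lemma 4.** *For every $\varepsilon>0$ there is a constant $C$ such that the following holds for every $K$ and all source classes. There are random variables $z_v$, one per source, with*

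$$\mathbb Ez_v=\sigma_v,\qquad \mathrm{Var}\,z_v\le C,\qquad \mathrm{Cov}(z_v,z_{v'})=o(1)\quad(v\ne v').$$

*From the sources' histories at time $(c_*+\varepsilon)\log n$, the observer can compute numbers $\hat z_v$ such that $\max_v|\hat z_v-z_v|=o(1)$ with probability at least $1-C/K-o(1)$.*

*Proof.* The exponents, and hence $c_*$, are continuous in $d$. Choose $\delta>0$ so small that $(1-\delta)d\lambda^2>1$ and $c_*$ changes by less than $\varepsilon/2$. In this proof, $\gamma,\theta,m_x$ and $c_*$ refer to the main links. Let $\eta>0$ be a sufficiently small constant, and set $J=\lceil1/\eta\rceil+1$.

In each case below we choose a time $h_0$, form $w_v$ and $Z_v$ from $(0,h_0)$-routes, and set

$$z_v=Z_v/m_{\lambda^2}(h_0).$$

Lemma 2(a) gives the stated moments. All vectors that we use are supported on devices whose scores and neighbor lists the observer knows. It can therefore evaluate all the products below.

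**Case 1: $c_*=a/\theta<1/\gamma$.** Take $h_0=(a/\theta+\eta)\log n$ and

$$\hat z_v=\frac{\langle w_v,Y\rangle}{\alpha\, m_{\lambda^2}(h_0)}.\tag{9}$$

Given the marked network and its classes, this has mean $z_v$ and variance at most $\|w_v\|^2/(\alpha\, m_{\lambda^2}(h_0)^2)$. By Lemma 2(b), the expectation of this bound is at most $Ce^{-\theta h_0}/\alpha=o(1)$.

In the other cases the observer runs Algorithm 1.

> **Algorithm 1: Estimation from cycles**
>
> 1. Build a matrix $\Pi$ from $(r,h)$-routes, as specified below.
> 2. Set $x\leftarrow\sum_v\omega_vw_v$, with independent standard Gaussians $\omega_v$.
> 3. For $i=1,\dots,J-1$, set $x\leftarrow\Pi\hat A_ix$.
> 4. Return $\hat z_v=\dfrac{\alpha\; w_v^\top\hat A_Jx}{m_{\lambda^2}(h_0)\,\langle Y,x\rangle}$.

By Lemma 2(a) and Chebyshev's inequality, with probability at least $1-C/K-o(1)$ we have $\sum_vU_v\ge K/2$ for both $(r,h)$-routes and $(0,h_0)$-routes. We work on this event and ignore further events of probability $o(1)$. The symbols $\gtrsim$ and $\lesssim$ hide factors $n^{o(1)}$. By Markov's inequality, the bounds in Lemma 2(b,c) hold in this sense without expectations.

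In step 2, $\langle\sigma,x\rangle$ is Gaussian with variance $\sum_vZ_v^2\gtrsim e^{2\theta h_0}$, and $\|x\|^2\lesssim e^{\theta h_0}$. The initial quality is thus

$$q(x)\gtrsim e^{\theta h_0}.\tag{10}$$

To build $\Pi$, we will discard an expected number $o(e^{\gamma r})$ of stems. By Cauchy–Schwarz and Lemma 2(b), the expected sum of $|Z_P|$ over these stems is $o(e^{\gamma r+\theta h})$. Therefore

$$\sum_{P\text{ kept}}\sigma_{j(P)}Z_P\gtrsim e^{\gamma r+\theta h}.\tag{11}$$

**Case 2: the third term of $c_*$ is strictly the smallest.** Then $a>1/2$ and $\gamma c_*<1$. Take

$$h_0=h=\frac{1-a}\theta\log n,\qquad r=\frac{2a-1+\eta}\gamma\log n,$$

with $\eta$ so small that $\gamma(r+h)\le(1-\eta)\log n$.

Discard a stem $P$ if $\sum_{P'}\langle w_P,w_{P'}\rangle>e^{\theta h}\log n$. By Lemma 2(b,c), the expected sum over all $P,P'$ is $O(e^{\gamma r+\theta h})$. So we discard $O(e^{\gamma r}/\log n)$ stems in expectation. Set

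$$\Pi=\sum_{P\text{ kept}}w_Pw_P^\top .$$

The Gram matrix of the kept vectors has nonnegative entries and row sums at most $e^{\theta h}\log n$. Hence $\|\Pi\|_{\mathrm{op}}\lesssim n^{1-a}$.

There are $\lesssim e^{\gamma r}$ stems. So (11) and Cauchy–Schwarz give

$$S=\sum_{P\text{ kept}}Z_P^2\gtrsim e^{\gamma r+2\theta h}\gtrsim n^{1+\eta}.$$

Furthermore, $\|\Pi\|_F^2\le\mathrm{rank}(\Pi)\|\Pi\|_{\mathrm{op}}^2\lesssim n^{1+\eta}$. Since $\Pi$ is positive semidefinite, $\|\Pi\sigma\|^2\le\|\Pi\|_{\mathrm{op}}S$. We conclude that

$$G\gtrsim n^\eta,\qquad q_+\gtrsim n^{a+\eta},\qquad q_-\lesssim n^{1-a-\eta}.$$

The initial quality (10) and the ceiling both exceed the floor by a power of $n$. Lemma 3 therefore applies at every iteration, and step 3 ends with $q(x)\gtrsim n^{a+\eta}$.

**Case 3: $c_*=1/\gamma$.** Take

$$h_0=\frac{\log n}{2\gamma},\qquad h=\frac{2\eta}\theta\log n,\qquad r=\frac{1-\eta}\gamma\log n.$$

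Discard every stem that shares its hub with another stem. By Lemma 2(c), their expected number is $o(e^{\gamma r})$. Set

$$\Pi=\sum_{P\text{ kept}}\mathbf e_{j(P)}w_P^\top .$$

By (11), $S\gtrsim n^{1+\eta}$. The kept hubs are distinct, so Lemma 2(b) gives $\|\Pi\|_F^2\lesssim n^{1+\eta}$ and $\|\Pi\sigma\|^2\lesssim n^{1+3\eta}$. Lemma 2(b,c) gives

$$\|\Pi^\top\sigma\|^2\le\sum_{P,P'}\langle w_P,w_{P'}\rangle\lesssim n^{1+2\eta\gamma/\theta}.$$

Hence

$$G\gtrsim n^\eta,\qquad q_+\gtrsim n^{1-\eta},\qquad q_-\lesssim n^{2\eta\gamma/\theta}.$$

The initial quality is $\gtrsim n^{\theta/(2\gamma)}$. For small $\eta$, both it and the ceiling exceed the floor by a power of $n$. Step 3 therefore ends with $q(x)\gtrsim n^{1-\eta}$.

**Step 4.** In Cases 2 and 3, for small $\eta$, the final vector satisfies

$$\alpha\,q(x)\ge n^{\Omega(1)},\qquad e^{\theta h_0}q(x)\ge n^{1+\Omega(1)}.$$

This vector was computed without the scores. Conditionally, $\langle Y,x\rangle$ therefore has mean $\alpha\langle\sigma,x\rangle$ and variance at most $\alpha\|x\|^2$. By the first inequality, w.h.p. $\langle Y,x\rangle=(1+o(1))\,\alpha\langle\sigma,x\rangle$.

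By (8), the difference

$$\frac{w_v^\top\hat A_Jx}{m_{\lambda^2}(h_0)\langle\sigma,x\rangle}-z_v$$

has conditional second moment $\lesssim n\,e^{-\theta h_0}/q(x)$. This tends to zero by the second inequality. Since $z_v$ is bounded in probability, $\hat z_v-z_v=o(1)$ outside the excluded events.

The three cases are exhaustive. For small $\eta$, all starting dates are at most $(c_*+\varepsilon/2)\log n$, as required. ∎

### F. Matching Centralized Accuracy

*Proof of Theorem 1(ii).* Fix integers $R,R'$. Expose all links of devices at graph distance less than $R+R'$ from $o$, and the classes of the devices found. Up to total variation $o(1)$, this gives $R+R'$ generations of a broadcast tree.

Take the $K$ devices of the last generation as sources. Given the exposed tree, the remaining devices of each class are Poisson with mean $n/2-O(1)$. Together with the sources, they therefore form a planted network, up to total variation $o(1)$.

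Let all devices send their full histories. The exposed tree has size bounded in probability, and its rates are positive and drawn from a fixed distribution. So w.h.p. the sources' histories at time $(c_*+\varepsilon/2)\log n$ reach $o$ by time $(c_*+\varepsilon)\log n$. If $K\ge1$, device $o$ applies Lemma 4, ignoring the earlier generations.

For each device $u$ in generation $R$, define

$$M_u=(d\lambda)^{-R'}\sum_v\sigma_v,\qquad \hat M_u=(d\lambda)^{-R'}\sum_v\hat z_v,$$

where the sums run over the $K_u$ sources descending from $u$. Given the exposed tree, $(d\lambda)^{-R'}\sum_v(z_v-\sigma_v)$ has second moment at most $CK_u(d\lambda)^{-2R'}+o(1)$. In the broadcast tree,

$$\mathbb EK_u\,(d\lambda)^{-2R'}=(d\lambda^2)^{-R'},$$

which tends to zero with $R'$. Also, $\mathbb P[0<K\le K_0]\to0$ as $R'\to\infty$ for each fixed $K_0$, and all sums vanish if $K=0$. The failure probability $C/K$ is therefore negligible. Thus $\max_u|\hat M_u-M_u|\to0$ in probability, as $n\to\infty$ and then $R'\to\infty$.

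On the broadcast tree, $M_u$ is a martingale in $R'$. Its increments have variances $(d\lambda^2)^{-R'}$, so it converges in $L^2$ to a limit $M_u^\infty$ with $\mathbb E[\sigma_uM_u^\infty]=1$.

Let $\xi_u$ be independent and uniform on $[-b,b]$. For a large enough constant $b$, the sign of $M_u^\infty+\xi_u$ is positively correlated with $\sigma_u$. Given the first $R$ generations, these signs are independent, symmetrically corrupted copies of the classes in generation $R$. Their flip probability does not depend on $R$.

Since $\xi_u$ has a bounded density, these signs all agree with the signs of $\hat M_u+\xi_u$ with probability tending to one. Device $o$ feeds the latter to the optimal tree estimator. Letting $R\to\infty$ and using Fact 1,

$$\liminf_n\,\mathrm{acc}_n((c_*+\varepsilon)\log n)\ge\mathrm{acc}_*.$$

It remains to bound centralized accuracy, which we do as in [7]. Reveal the classes of all devices at distance at least $R$ from $o$. W.h.p., the posterior of the remaining classes is the tree posterior, reweighted by factors for absent links and for scores.

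The absent-link factors are constant up to $1+o(1)$, because w.h.p. $\sum_v\sigma_v=o(n)$. The score factors $1+\sigma_uY_u$ are w.h.p. $1+o(1)$, because $\alpha\to0$. Centralized accuracy is therefore at most the depth-$R$ tree accuracy plus $o(1)$. Let $R\to\infty$. A centralized method can simulate any protocol, so both limits equal $\mathrm{acc}_*$. ∎

### G. A Lightweight Protocol

The estimate (9) can be approximated with the neighbor tables of [1]. Device $v$ stores the last number $b_{w\to v}$ received from each neighbor $w$, initially zero. When its link to $u$ is active, it sends

$$Y_v\ \text{ at step }1,\qquad \lambda\sum_{w\ne u}b_{w\to v}\ \text{ at later steps}.\tag{12}$$

This is linearized, non-backtracking belief propagation, run on stale values. At time $h_0$ the tables are frozen, and devices then forward them to all devices within $R+R'$ hops.

**Theorem 2.** *Suppose that $a/\theta<1/\gamma$. For every $\varepsilon>0$, this protocol can be tuned to have accuracy at least $\mathrm{acc}_*-\varepsilon$ at time $(a/\theta+\varepsilon)\log n$, for large $n$. Messages contain one real number up to time $h_0$, and afterwards an expected $O(1)$ numbers and identifiers. If also $a\le1/2$ or $2\theta\le\gamma$, the constant $a/\theta$ is optimal among all protocols.*

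*Proof.* Use Case 1 of Lemma 4 without reserves, which needs only $a/\theta<1/\gamma$. Consider a source $v$ with parent $u$ in the exposed tree. At time $h_0$,

$$\lambda\sum_{w\ne u}b_{w\to v}=\sum_W\lambda^{|W|}Y_{\mathrm{end}(W)}.$$

The sum runs over non-backtracking walks from $v$ that do not start towards $u$ and whose dates run from $h_0$ to exactly $0$. It differs from $\langle w_v,Y\rangle$ by the contribution $D$ of *bad* walks, which revisit a device or meet another source.

For a small constant $c>0$, w.h.p. no ball of radius $c\log n$ contains two cycles [4], [6]. Call this event $\mathcal E$. On it, at most two non-backtracking walks of a given length below $c\log n$ join two given devices.

We count pairs of bad walks on $\mathcal E$ as in (6). Traverse one walk and then the other, and treat the exposed tree as already visited. There are $k\ge1$ closing links. Since the walks do not backtrack, a stretch of old links can begin only after a closing link or at the start of a walk. On $\mathcal E$, such a stretch is determined by its length, $O(1)$ visited devices along it, and $O(1)$ bits. So there are again at most $(\log n)^{C(k+1)}$ patterns.

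The bounds for fresh links are unchanged. By (7), the expected total weight of these pairs on $\mathcal E$ is at most $n^{-1+o(1)}e^{2\rho h_0}=o(e^{\theta h_0})$.

For any devices $w,w'$, we have $|\mathbb E[Y_wY_{w'}\mid\sigma]|\le\alpha$. Hence $\mathbb E[D^2\mathbf 1_{\mathcal E}]=o(\alpha e^{\theta h_0})$. Since $\alpha e^{\theta h_0}\to\infty$, the ratio $D/(\alpha\, m_{\lambda^2}(h_0))$ tends to zero in probability.

The frozen tables thus provide (9) up to $o(1)$, and Subsection F applies with large fixed $R,R'$. A ball of fixed radius contains $O(1)$ table entries in expectation. Finally, each of the conditions $a\le1/2$ and $2\theta\le\gamma$ gives $c_*=a/\theta$, so optimality follows from Theorem 1(i). ∎

## IV. Practical Exploration

**Receptive fields.** If $p\equiv1$, then $\gamma=\log d$ and $\theta=\log(d\lambda^2)$. Theorem 1 then gives the radius that a classifier must see if it reads only a node's neighborhood. In particular, it bounds the depth of message-passing GNNs of any width whose weights are fixed independently of the instance. The cycle regime occurs when $a>1/2$ and $d\lambda^4>1$. Table 1 evaluates the formula.

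**Table 1.** The three terms of $c_*$ for $d=5$, $\lambda=0.8$ and $p\equiv1$. The smallest is in bold.

| $a$ | Label propagation | Flooding | Cycles |
|---|---|---|---|
| 0.40 | **0.344** | 0.621 | 0.392 |
| 0.60 | 0.516 | 0.621 | **0.468** |
| 0.75 | 0.645 | 0.621 | **0.526** |
| 0.90 | 0.774 | 0.621 | **0.583** |

For $a=0.75$, a device attains centralized accuracy after hearing from roughly $n^{0.85}$ others. On a broadcast tree it would still be guessing at that time. Indeed, without extra links, (4) and (5) with $h=t$ bound its squared advantage by $C\alpha e^{\theta t}$.

**Slow links.** The simulations of [1] draw rates uniformly from $[0,0.1]$. The slowest rate then tends to zero as the network grows, but $\gamma$ and $\theta$ remain positive constants. The slowest link therefore does not determine classification time.

**Halving the rates.** By (1), halving every rate halves $e^\gamma-1$ and $e^\theta-1$. This multiplies $c_*$ by a factor strictly between $1$ and $2$. A similar slowdown was observed for p2pGNN in [1].

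## V. Conclusions and Future Work

For two-class sparse block models with scarce labels and independent link activations, we identified the time at which the best peer-to-peer accuracy rises from chance to the centralized optimum. Three mechanisms determine it: label propagation, network-wide flooding, and clustering through the cycles that a device can see. Merging network fragments gives no first-order gain in time when the first mechanism is strictly the fastest.

Our results are asymptotic and assume known parameters. In the other two regimes our protocol uses large messages, and we have not determined how much bandwidth is necessary there. Other open directions are the width of the transition, more than two classes, and correlated link activity.
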